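\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\SD}{\mathrm{SD}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Limits of Linear Relaxation for Safe Triplet Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safe triplet screening tests the triplets of a metric learning problem against a sphere that contains the optimal matrix.
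Intersecting the sphere with the semi-definite cone strengthens the test, and Yoshida, Takeuchi and Karasuyama proposed one linear constraint as a cheap substitute for the cone.
We determine how far this substitute can be improved by using $m$ linear constraints chosen with full knowledge of the data.
Consider $n$ points in $\RR^d$ dominated by Gaussian noise, with $\log n=o(\sqrt d)$, and a sphere with a low-rank center.
On almost all triplets, the best constraints act as if the radius were multiplied by $1$, $0.913$, $0.738$ or $0.707$, and the steps occur at $m\asymp n$, $n^2$ and $n^3/\sqrt{\min\{n,d\}}$.
The last value is that of the cone itself.
Coming within a factor $1+\eta$ of it takes $\Theta(n^3/\sqrt{\eta^3\min\{n,d\}})$ constraints, and for larger $n$ this number saturates at $\exp(\Theta(\sqrt{d/\eta}))$.
On an explicit metric learning problem, the semi-definite rule finds almost all screenable triplets, while any $o(n^3/\sqrt d)$ linear constraints find almost none.
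We also show that $\Theta(d^{k/2+1})$ linear constraints are necessary and sufficient to make all $k\times k$ principal submatrices approximately semi-definite.
\end{abstract}

\section{Introduction}

\emph{Distance metric learning} fits a positive semi-definite matrix $M$ so that, in the squared distance $(x-x')^\top M(x-x')$, points are closer to their own class than to other classes \cite{weinberger}.
The usual objective has one loss term for each \emph{triplet}, which consists of two points of one class and a point of another.
With $n$ points there can be order $n^3$ terms.

\emph{Safe screening} \cite{ghaoui} discards parts of a problem that provably do not affect its solution.
Yoshida, Takeuchi and Karasuyama \cite{yoshida} developed it for triplets.
They enclose the optimum in a sphere and give three rules.
The first uses the sphere alone.
The second intersects the sphere with the semi-definite cone, and needs an iterative eigenvalue computation for every triplet.
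The third replaces the cone by one linear constraint, shared by all triplets, and has a closed form.
In their experiments the linear constraint adds little once the center of the sphere has been projected onto the cone.
The obvious way to improve it is to choose the constraint better, or to use many constraints.
One constraint per triplet reproduces the semi-definite rule exactly.
The question is how much can be saved by sharing constraints among triplets.

Earlier work does not answer this question.
Spheres cut by halfspaces are standard in LASSO screening \cite{xiang}, and later studies unify the construction of spheres \cite{tran} and bound the time to identify the active set \cite{ndiaye}.
These studies do not concern relaxations of the semi-definite cone.
Exponential lower bounds are known for polyhedral approximations of spectrahedra \cite{braun} and of the trace-one slice of the cone \cite{aubrun,fawzi}, with extensions to products of small cones \cite{song}.
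They require accuracy in all directions, or on average over a continuous distribution of directions.
In screening there are fewer than $n^3$ directions, they are built from only $n$ vectors, and the constraints may be fitted to them.
The closest constructions are the factor width cones of Boman et al.\ \cite{boman} and their duals, studied as relaxations in \cite{ahmadi,blekherman}.
Our lower bound shows that arbitrary linear constraints cannot outperform these cones until their number passes an explicit threshold.
The scale $\sqrt d$ in our results also occurs in testing semi-definiteness relative to the Frobenius norm \cite{needell}.
Our constructions use two standard devices, Maurey's sampling argument \cite{pisier} and limited independence from polynomials \cite{joffe}.

We prove the following results, the first three for data dominated by Gaussian noise.
\begin{itemize}
\item The best effect of $m$ linear constraints is a staircase in $m$. We find its four levels and the orders of its three thresholds (Theorem~\ref{thm:stair}).
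\item We give matching bounds on the number of constraints needed to approach the semi-definite rule, including the dependence on the accuracy (Theorem~\ref{thm:match}). For very large $n$ we find the exact trade-off curve (Theorem~\ref{thm:curve}).
\item The gap can change the fraction of screenable triplets that are found from $o(1)$ to $1-o(1)$ (Theorem~\ref{thm:example}).
\item Approximate semi-definiteness of all $\binom dk$ principal submatrices of order $k$ takes $\Theta(d^{k/2+1})$ linear constraints (Theorem~\ref{thm:minors}).
\end{itemize}

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$ and $\langle X,Y\rangle=\tr(X^\top Y)$.
The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$.
Distances between matrices, and matrix-valued $o(1)$ terms, refer to the Frobenius norm.
A symmetric matrix splits as $X=X_++X_-$ according to the signs of its eigenvalues.
All cones consist of symmetric matrices.
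For a closed convex cone $\cK$ with dual $\cK^*=\{Y\mid\langle X,Y\rangle\ge0\text{ for all }X\in\cK\}$, we use the standard formula
\begin{equation}\label{eq:dual}
\dist(W,\cK)=\max\{-\langle W,Y\rangle\mid Y\in\cK^*,\ \|Y\|_F\le1\}.
\end{equation}
The letter $C$ denotes absolute constants, and $C_q$ denotes constants depending only on $q$.

\section{Safe Triplet Screening}

\subsection{Screening Rules}

Let $x_1,\dots,x_n\in\RR^d$ have labels $y_1,\dots,y_n$.
A \emph{triple} is any ordered $T=(i,j,l)$ of distinct indices.
It is a \emph{triplet} if $y_i=y_j\ne y_l$, and $\cT$ is the set of triplets.
Put
\[
H_{ijl}=(x_i-x_l)(x_i-x_l)^\top-(x_i-x_j)(x_i-x_j)^\top .
\]
The learning problem of \cite{yoshida} is
\[
\min_{M\succeq O}\ \sum_{(i,j,l)\in\cT}\ell(\langle M,H_{ijl}\rangle)+\frac\lambda2\|M\|_F^2 ,
\]
where $\ell$ is the hinge loss $\max\{0,1-t\}$ (for which $\gamma=0$) or its quadratic smoothing on $[1-\gamma,1]$.
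Let $M^\star$ be the solution.
Screening looks for members of
\[
\cL^\star=\{(i,j,l)\in\cT\mid\langle M^\star,H_{ijl}\rangle<1-\gamma\},\qquad
\cR^\star=\{(i,j,l)\in\cT\mid\langle M^\star,H_{ijl}\rangle>1\}.
\]
Suppose that $\|M^\star-Q\|_F\le r$ is known.
Let $\cK$ be a closed convex cone containing the semi-definite cone, and let $\cB=\{X\in\cK\mid\|X-Q\|_F\le r\}$.
The rules are
\begin{align}
\max_{X\in\cB}\langle X,H_{ijl}\rangle<1-\gamma\ &\Rightarrow\ (i,j,l)\in\cL^\star,\tag{R1}\label{R1}\\
\min_{X\in\cB}\langle X,H_{ijl}\rangle>1\ &\Rightarrow\ (i,j,l)\in\cR^\star.\tag{R2}\label{R2}
\end{align}

Our baseline is the projected sphere of \cite{yoshida}, with center $Q_+$ and radius $\bar r=(r^2-\|Q_-\|_F^2)^{1/2}$, which we assume positive.
If $Q\succeq O$, this is the original sphere.
Define the \emph{radius factor}
\[
\rho_\cK(i,j,l)=\frac{\max_{X\in\cB}\langle H_{ijl},Q_+-X\rangle}{\bar r\,\|H_{ijl}\|_F}.
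\]
The condition in \eqref{R2} is then exactly
\begin{equation}\label{eq:rule}
\langle H_{ijl},Q_+\rangle-\rho_\cK(i,j,l)\,\bar r\,\|H_{ijl}\|_F>1 .
\end{equation}
This is the plain sphere rule with the radius multiplied by $\rho_\cK$, so smaller factors are better.
Since $-H_{ijl}=H_{ilj}$, rule \eqref{R1} depends in the same way on $\rho_\cK(i,l,j)$.
Statements about triples therefore cover both rules.
We write $\rho_\SD$ when $\cK$ is the semi-definite cone.

\subsection{Linear Constraints}

A \emph{cut} is a matrix $P\succeq O$, standing for the valid constraint $\langle P,X\rangle\ge0$.
A finite family $\cP$ of cuts defines
\[
\cK(\cP)=\{X\mid\langle P,X\rangle\ge0\text{ for all }P\in\cP\}.
\]
Its dual is the set $\cone\cP$ of nonnegative combinations of the cuts.
We write $\rho_\cP$ for its radius factor.
Always $\rho_\cP\ge\rho_\SD$, and the linear rule of \cite{yoshida} is the case $|\cP|=1$.

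Cuts are the strongest linear constraints that follow from the sphere and the cone.
Indeed, suppose that $\langle G,X\rangle\ge b$ on their intersection.
As $\bar r>0$, the sphere contains a positive definite matrix.
Lagrange duality then gives $P\succeq O$ with $\langle G-P,X\rangle\ge b$ on the whole sphere, so within the sphere the cut $P$ implies the constraint.
Taking $G=H_{ijl}$ shows that one cut per triple achieves $\rho_\SD$.

\subsection{Data Model}\label{sec:model}

We consider sequences of instances with $n,d\to\infty$, and put $D=\min\{n,d\}$.
Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\RR^d$.
Section~\ref{sec:main} assumes the following.
\begin{description}
\item[(A1)] The data satisfy $\max_a\|x_a-g_a\|=o(\sqrt d)$.
\item[(A2)] The sphere satisfies $\|Q_-\|_F=O(\bar r)$.
\item[(A3)] The center satisfies $\rank Q_+=o(D)$.
\end{description}
The rates here are deterministic.
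Subject to them, the signals $x_a-g_a$, the labels, the sphere and the cuts may depend on $g_1,\dots,g_n$ in any way.
Assumptions (A1) and (A3) describe data with many irrelevant directions and a metric that suppresses most of them.
Assumption (A2) is automatic if $Q\succeq O$, as for the spheres PGB, DGB, RPB and RRPB of \cite{yoshida}.
For their gradient bound GB, it says that the sphere is not nearly tangent to the cone from outside.

All conclusions in this model hold with probability tending to one.
\emph{Almost all} triples means all but $o(n^3)$.
When $|\cT|=\Omega(n^3)$, this includes all but a vanishing fraction of the triplets.

\section{Limits of Linear Relaxation}\label{sec:main}

\subsection{Three Thresholds}

We have $H_{ijl}=(x_i,x_j,x_l)\,A\,(x_i,x_j,x_l)^\top$, where
\[
A=\begin{pmatrix}0&1&-1\\1&-1&0\\-1&0&1\end{pmatrix}
\]
has eigenvalues $\sqrt3,0,-\sqrt3$.
Let $\cF_k$ be the cone of sums of matrices $vv^\top$ in which each $v$ has at most $k$ nonzero entries.
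These are the matrices of \emph{factor width} at most $k$ \cite{boman}, and they form a closed cone.
Define $\kappa_k=\dist(A,\cF_k)/\sqrt6$.
The table lists these constants, which are computed in Appendix~\ref{app:stair}, and defines the thresholds $m_k$.
\[
\begin{array}{c|cccc}
k&0&1&2&3\\\hline
\kappa_k&1&\sqrt{5/6}\approx0.913&\approx0.738&\sqrt{1/2}\approx0.707\\
m_k&&n&n^2&n^3/\sqrt D
\end{array}
\]

\begin{theorem}[Staircase]\label{thm:stair}
For almost all triples, $\rho_\SD=\kappa_3+o(1)$.
If moreover $\log n=o(\sqrt d)$, the following hold.
\begin{enumerate}
\item[(a)] Let $k\in\{0,1,2\}$ and $m=o(m_{k+1})$. Every family $\cP$ of $m$ cuts has $\rho_\cP\ge\kappa_k-o(1)$ for almost all triples.
\item[(b)] Let $k\in\{1,2,3\}$ and $m/m_k\to\infty$. Some family $\cP$ of at most $m$ cuts has $\rho_\cP\le\kappa_k+o(1)$ for almost all triples.
\end{enumerate}
\end{theorem}
\noindent
The proof is in Appendix~\ref{app:stair}, and part (a) does not use (A3).

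The single cut $-Q_-$ proposed in \cite{yoshida} gives $\rho_\cP\le1$.
By part (a), it is asymptotically optimal among all families of $o(n)$ cuts.
The next two levels are reached by cuts attached to single points and to pairs of points.
The last level needs cuts that involve all three points of a triple, but it does not need one cut per triple.
For $d\ge n$, the threshold is $n^{5/2}$.

The construction explains the last threshold.
Take cuts $vv^\top$, where $v$ is a random signed combination of about $s$ points.
Each cut has useful coefficients on order $s^3$ triples.
For a given triple, averaging order $s^2$ useful cuts removes the random part of the contribution of the other points.
A bias of relative size $s/\sqrt D$ remains.
So order $n^3/s$ cuts suffice as long as $s\ll\sqrt D$.
The lower bound shows that cuts of any rank obey the same two restrictions.
A cut has a noticeable effect on only about $\sqrt D$ points, and cuts cannot cancel each other because their inner products are nonnegative.

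\subsection{Approaching the Semi-definite Rule}

Let $m^\star(\eta)$ be the least size of a family $\cP$ for which $\rho_\cP\le(1+\eta)\rho_\SD$ on at least half of the triplets.
The next theorem places no restriction on the relative growth of $n$ and $d$.

\begin{theorem}[Number of Cuts]\label{thm:match}
There are absolute constants $c_0,\eta_0,C>0$ with the following property.
Fix $\theta>0$ and $0<\eta<\eta_0$, and suppose that $|\cT|\ge\theta n^3$ and $Q\succeq O$.
If $\log n\le c_0\sqrt{d/\eta}$, then
\[
\frac{\theta}{C}\,\frac{n^3}{\sqrt{\eta^3D}}\ \le\ m^\star(\eta)\ \le\ C\,\frac{n^3}{\sqrt{\eta^3D}}.
\]
If $\log n>c_0\sqrt{d/\eta}$, then
\[
c_0\sqrt{d/\eta}\ \le\ \log m^\star(\eta)\ \le\ \sqrt{d/\eta}.
\]
\end{theorem}
\noindent
The proof is in Appendix~\ref{app:match}.
For very large samples, fitting the cuts to individual points no longer helps, and the staircase is replaced by a smooth curve.

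\begin{theorem}[Large Sample Curve]\label{thm:curve}
Suppose that $Q\succeq O$ and $\log m=(\beta+o(1))\sqrt d$ for a fixed $\beta>0$. Put
\[
\kappa(\beta)=\Bigl(\frac12+\frac1{2(1+4\beta^2)}\Bigr)^{1/2}.
\]
\begin{enumerate}
\item[(a)] If $\liminf\,(\log n)/\sqrt d>\beta$, every family $\cP$ of $m$ cuts has $\rho_\cP\ge\kappa(\beta)-o(1)$ for almost all triples.
\item[(b)] For any growth of $n$, some family $\cP$ of at most $m$ cuts has $\rho_\cP\le\kappa(\beta)+o(1)$ for almost all triples.
\end{enumerate}
\end{theorem}
\noindent
The proof is in Appendix~\ref{app:curve}.

\subsection{Computational Cost}

These bounds count constraints and do not bound running time.
In fact, a separate cut for each triplet can be used implicitly at little cost.
Let $\Pi$ be the orthogonal projector onto $\ker Q_+$, and put $a=\Pi(x_i-x_l)$ and $b=\Pi(x_i-x_j)$.
The cut $P=(\Pi H_{ijl}\Pi)_+$ has norm
\[
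\nu=\tfrac12\bigl(\|a\|^2-\|b\|^2+\|a+b\|\,\|a-b\|\bigr),
\]
and $\|H_{ijl}-P\|_F^2=\|H_{ijl}\|_F^2-\nu^2$.
By inequality \eqref{eq:certificate} in Appendix~\ref{app:prelim}, the rule
\[
\langle H_{ijl},Q_+\rangle-\bar r\sqrt{\|H_{ijl}\|_F^2-\nu^2}>1\ \Rightarrow\ (i,j,l)\in\cR^\star
\]
is safe for any data.
Once the points are projected, $\nu$ costs $O(d)$ operations.
In our model, \eqref{eq:kernel} shows that this rule has radius factor $\kappa_3+o(1)$ on almost all triples.
Thus the expensive requirement is that the constraints be shared.

\section{Extension to Principal Submatrices}

The exponent $5/2$ is one case of a deterministic fact about the semi-definite cone.
A common relaxation requires all $k\times k$ principal submatrices to be semi-definite \cite{ahmadi,blekherman}.
Approximating each of these conditions separately takes order $d^k$ linear constraints.
For $k\ge3$ the optimal number is much smaller.

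\begin{theorem}[Principal Submatrices]\label{thm:minors}
Fix $k\ge2$ and $0<\epsilon<k^{-3/2}$.
Consider families $\cP$ of $d\times d$ cuts such that every $k\times k$ principal submatrix of every $X\in\cK(\cP)$ has smallest eigenvalue at least $-\epsilon\|X\|_F$.
The least size of such a family is $\Theta(d^{k/2+1})$, with constants depending on $k$ and $\epsilon$.
\end{theorem}
\noindent
The proof is in Appendix~\ref{app:minors}, and the family attaining the bound is explicit.

\section{Example}

The last step of the staircase changes the radius by only about four percent, but this can decide the outcome of screening.
Take three classes of equal size with labels $y_a\in\{-1,0,1\}$.
Let $x_a$ be $g_a$ with its first coordinate replaced by $y_a$.
Use the hinge loss and all triplets.
The regularization path bound (RPB) of \cite{yoshida} places the solution for $\lambda_1<\lambda_0$ in the sphere with
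\[
Q=\frac{\lambda_0+\lambda_1}{2\lambda_1}M_0^\star,\qquad r=\frac{\lambda_0-\lambda_1}{2\lambda_1}\|M_0^\star\|_F,
\]
where $M_0^\star$ is the solution for $\lambda_0$.

\begin{theorem}[Separation of Screening Rates]\label{thm:example}
Let $n\ge9d$ and $\log n=o(\sqrt d)$.
With probability tending to one, there are $\lambda_1<\lambda_0$ for which the following hold at $\lambda_1$ with the RPB sphere.
The set $\cL^\star$ is empty, and $\cR^\star$ contains one third of the triplets.
The semi-definite rule identifies a fraction $1-o(1)$ of $\cR^\star$.
The rule with any family of $o(n^3/\sqrt d)$ cuts identifies a fraction $o(1)$.
\end{theorem}

\begin{proof}
By Wendel's theorem \cite{wendel}, the convex hull of $N$ independent standard Gaussian points in $\RR^p$ misses the origin with probability $2^{-(N-1)}\sum_{i<p}\binom{N-1}{i}$.
This tends to zero for $N=n/3\ge3d$ and $p=d-1$.
Hence each class $y$ carries a probability distribution with mean $ye_1$.

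Consider the hard margin problem of minimizing $\frac12\|M\|_F^2$ subject to $M\succeq O$ and $\langle M,H_{ijl}\rangle\ge1$ on $\cT$.
Let $M$ be feasible.
Draw $i,j$ from the distribution on class $0$ and $l,l'$ from that on class $1$, all independently.
Then $\langle M,H_{ijl}\rangle\ge1$ and $\langle M,H_{ll'i}\rangle\ge1$.
This remains true if $i=j$ or $l=l'$, since feasibility makes every squared distance between classes at least one.
The class covariances cancel in the expectation, so $\EE(H_{ijl}+H_{ll'i})=2e_1e_1^\top$ and $M_{11}\ge1$.
As $e_1e_1^\top$ is feasible, it is the solution.

The hard margin problem is strictly feasible, so it has Lagrange multipliers.
When multiplied by a sufficiently small $\lambda$, the multipliers of the triplets lie in $[0,1]$ and give the optimality conditions for the hinge loss.
Hence $M^\star=e_1e_1^\top$ for all $\lambda$ up to some $\lambda_0>0$.
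The triplets formed from classes $-1$ and $1$ have $\langle M^\star,H_{ijl}\rangle=4$, and the others have $\langle M^\star,H_{ijl}\rangle=1$.
This identifies $\cL^\star$ and $\cR^\star$.

Put $r=3/(0.72\sqrt6\,d)$ and $\lambda_1=\lambda_0/(1+2r)$.
The RPB sphere has radius $r$ and center $(1+r)e_1e_1^\top$.
Since $\max_a\|x_a-g_a\|=O(\sqrt{\log n})$, assumptions (A1)--(A3) hold.
For almost all triples, $\|H_{ijl}\|_F=(\sqrt6+o(1))d$ by \eqref{eq:regular}.
For such a triplet in $\cR^\star$, condition \eqref{eq:rule} reads $\rho_\cK<0.72+o(1)$.
Since $\kappa_3<0.72<\kappa_2$, Theorem~\ref{thm:stair} completes the proof.
\end{proof}

For instance, with $d=\lceil\log^3n\rceil$, even $n^3/\log^2n$ linear constraints screen almost nothing.

\section{Summary}

We determined what shared linear constraints can achieve in safe triplet screening when the data are dominated by Gaussian noise.
The single constraint of \cite{yoshida} cannot be improved by $o(n)$ constraints.
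Approaching the semi-definite rule takes order $n^3/\sqrt{\min\{n,d\}}$ constraints, until this number saturates at $\exp(\Theta(\sqrt d))$.
Our results do not cover relaxations with auxiliary variables, or spheres that are nearly tangent to the cone from outside.

\appendix

\section{Reduction to Cones}\label{app:prelim}

Put $u_a=g_a/\sqrt d$ and $\Sigma=\sum_au_au_a^\top$.
For a set or tuple $S$ of indices, let $U_S$ have the columns $u_a$, $a\in S$.
A $p\times q$ standard Gaussian matrix has spectral norm above $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$ \cite{davidson}.
The following three facts hold with probability tending to one.

\begin{description}
\item[(G1)] $\|\Sigma\|_2\le9n/D$ and $\|\Sigma\|_F\le9n/\sqrt D$.
To see this, take $t=\sqrt{\max\{n,d\}}$ and use $\rank\Sigma\le D$.

\item[(G2)] If $s\log n\le d/100$, the vectors are \emph{$s$-spread}, meaning that $\|U_S\|_2^2\le2$ whenever $|S|\le s$.
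With $t=0.3\sqrt d$, the failure probability is at most $n^se^{-0.045d}$.

\item[(G3)] Almost all triples $T$ are \emph{regular}, meaning that $\|U_T^\top U_T-I\|_F\le d^{-1/4}$.
This follows from $\EE\|U_T^\top U_T-I\|_F^2=12/d$ and Markov's inequality.
\end{description}

Put $H_T=U_TAU_T^\top$.
For a regular triple $T=(i,j,l)$, the matrix $U_T$ is within $o(1)$ of a matrix with orthonormal columns.
So $H_T$ has two nonzero eigenvalues, equal to $\pm\sqrt3+o(1)$.
Using also (A1), we get
\begin{equation}\label{eq:regular}
H_{ijl}/d=H_T+o(1),\qquad \|H_T\|_F=\sqrt6+o(1),\qquad (H_T)_\pm=U_TA_\pm U_T^\top+o(1).
\end{equation}
By (A2), every $X\in\cB$ has $\|X-Q_+\|_F\le r+\|Q_-\|_F=O(\bar r)$.
Hence, for regular $T$,
\begin{equation}\label{eq:rho}
\rho_\cK(T)=\frac1{\sqrt6\,\bar r}\max_{X\in\cB}\langle H_T,Q_+-X\rangle+o(1).
\end{equation}
Expanding the square shows that $X$ lies in the sphere if and only if
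\begin{equation}\label{eq:sphere}
\|X-Q_+\|_F^2-2\langle Q_-,X-Q_+\rangle\le\bar r^2 .
\end{equation}
Define $\phi_\cP(T)=\dist(H_T,\cone\cP)/\sqrt6$.

\begin{lemma}\label{lem:reduce}
The following hold for almost all triples $T$.
\begin{enumerate}
\item[(i)] If a symmetric $3\times3$ matrix $B$ has $\|B\|_F=1$ and $\dist(U_TBU_T^\top,\cK)=o(1)$, then $\rho_\cK(T)\ge-\langle A,B\rangle/\sqrt6-o(1)$.
\item[(ii)] If $Q\succeq O$, then $\rho_\cP(T)\ge\phi_\cP(T)-o(1)$ for every $\cP$.
\item[(iii)] Let $\Pi$ project onto $\ker Q_+$. For every $\cP$, the family $\cP'=\{\Pi P\Pi\mid P\in\cP\}\cup\{-Q_-\}$ has $\rho_{\cP'}(T)\le\phi_\cP(T)+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The nonnegative quantity $-\tr(U_T^\top Q_-U_T)$ has average
\[
\frac3n\langle-Q_-,\Sigma\rangle\le\frac{27\|Q_-\|_F}{\sqrt D}=o(\bar r)
\]
over triples.
So it is $o(\bar r)$ for almost all $T$, and it bounds $|\langle Q_-,U_TBU_T^\top\rangle|$.
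For such a regular $T$, choose $\Delta\in\cK$ with $\Delta=U_TBU_T^\top+o(1)$.
Then $\|\Delta\|_F=1+o(1)$, $\langle Q_-,\Delta\rangle=o(\bar r)$ and $\langle H_T,\Delta\rangle=\langle A,B\rangle+o(1)$.
By \eqref{eq:sphere}, $X=Q_++t\bar r\Delta$ lies in $\cB$ for some $t=1-o(1)$.
Now apply \eqref{eq:rho}.

(ii) We have $Q+r\Delta\in\cB$ whenever $\Delta\in\cK(\cP)$ and $\|\Delta\|_F\le1$.
Apply \eqref{eq:dual} to $\cone\cP$, and then \eqref{eq:rho}.

(iii) Let $X$ lie in the sphere and in $\cK(\cP')$.
The cut $-Q_-$, the identity $\langle Q_-,Q_+\rangle=0$ and \eqref{eq:sphere} give $\|X-Q_+\|_F\le\bar r$.
For $Y\in\cone\cP$ we have $\langle\Pi Y\Pi,X-Q_+\rangle\ge0$.
Hence, for every symmetric $H$,
\begin{equation}\label{eq:certificate}
\langle H,Q_+-X\rangle\le\bar r\,\|H-\Pi Y\Pi\|_F\le\bar r\bigl(\|H-\Pi H\Pi\|_F+\|H-Y\|_F\bigr).
\end{equation}
By (G1) and (A3), $\sum_a\|(I-\Pi)u_a\|^2\le\rank(Q_+)\cdot9n/D=o(n)$.
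Therefore
\begin{equation}\label{eq:kernel}
\|H_T-\Pi H_T\Pi\|_F=o(1)\quad\text{for almost all }T.
\end{equation}
Minimizing over $Y$ proves the claim.
\end{proof}

\section{Localization of Cuts}\label{app:local}

This section is deterministic.
Fix $0\le k<q$, and let $n\ge2q$ and $1\le s\le n$.
Let $u_1,\dots,u_n$ be any $s$-spread vectors whose span $V$ has dimension at most $D$.
Here $T=(a_1,\dots,a_q)$ is a tuple of distinct indices, $\EE_T$ is the uniform average over such tuples, and $\cF_k$ consists of $q\times q$ matrices.

Let $\cP$ be a family of $m$ cuts.
We \emph{normalize} it by replacing each $P$ by $\Pi_VP\Pi_V$, where $\Pi_V$ projects onto $V$, discarding zero matrices, and scaling to $\|P\|_F=1$.
The map $Y\mapsto\Pi_VY\Pi_V$ sends the old cone onto the new one.
It preserves $U_T^\top YU_T$, and it does not increase the distance from $Y$ to any matrix supported on $V$.
For a nonnegative combination $Y=\sum_P\mu_PP$ of normalized cuts,
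\begin{equation}\label{eq:nocancel}
\tr Y\le\sqrt D\,\|Y\|_F,\qquad \sum_P\mu_P^2\le\|Y\|_F^2 .
\end{equation}
The second inequality holds because $\langle P,P'\rangle\ge0$ for any two cuts.

For a normalized cut $P$, let $S_P$ consist of $s$ indices with the largest values of $u_a^\top Pu_a$.
Put $p_{ab}=u_a^\top Pu_b$ if $a,b\in S_P$, and $p_{ab}=0$ otherwise.
Since $\|U_{S_P}\|_2^2\le2$, we have $\sum_{a\in S_P}u_a^\top Pu_a\le2\tr P$ and $\|U_{S_P}^\top PU_{S_P}\|_F\le2$.
Therefore
\begin{equation}\label{eq:heavy}
u_a^\top Pu_a\le\frac{2\tr P}{s}\quad(a\notin S_P),\qquad \sum_{a,b}p_{ab}^2\le4 .
\end{equation}
The matrix $P[T]=(p_{a_ia_j})_{i,j\in[q]}$ is positive semi-definite.
Define $e_P(T)=\dist(P[T],\cF_k)$.

\begin{lemma}\label{lem:local}
For every $T$ and every nonnegative combination $Y=\sum_P\mu_PP$ of normalized cuts,
\begin{equation}\label{eq:local}
\dist(U_T^\top YU_T,\cF_k)\le4q\sqrt{\frac{\|Y\|_F\tr Y}{s}}+\sum_P\mu_Pe_P(T).
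\end{equation}
Moreover, every normalized cut satisfies
\begin{equation}\label{eq:count}
\EE_T\,e_P(T)^2\le C_q\,\frac{s^{\max\{k-1,0\}}}{n^{k+1}} .
\end{equation}
\end{lemma}

\begin{proof}
Let $w_i$ be the concatenation, over all cuts $P$, of the vectors $\sqrt{\mu_P}\,P^{1/2}u_{a_i}$.
Obtain $\tilde w_i$ by setting to zero the blocks with $a_i\notin S_P$.
The Gram matrix of the $w_i$ is $U_T^\top YU_T$, and that of the $\tilde w_i$ is $\sum_P\mu_PP[T]$.
We have $\|\tilde w_i\|^2\le\|w_i\|^2\le2\|Y\|_F$, and \eqref{eq:heavy} gives $\|w_i-\tilde w_i\|^2\le2\tr Y/s$.
So corresponding entries of the Gram matrices differ by at most $4\sqrt{\|Y\|_F\tr Y/s}$.
The distance to a convex cone is sublinear, and \eqref{eq:local} follows.

For $k=0$, \eqref{eq:heavy} gives
\[
\EE_T\|P[T]\|_F^2\le\frac{4q}n+\frac{4q^2}{n(n-1)},
\]
which proves \eqref{eq:count}.
Let $k\ge1$.
If at most $k$ indices of $T$ lie in $S_P$, then $P[T]\in\cF_k$.
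In any case, the diagonal part of $P[T]$ lies in $\cF_k$.
Thus
\[
e_P(T)^2\le\sum_{i\ne j}p_{a_ia_j}^2\,\mathbf 1\{|T\cap S_P|\ge k+1\}.
\]
For $i\ne j$ we have $\EE_T\,p_{a_ia_j}^2\le4/(n(n-1))$.
Given $a_i,a_j\in S_P$, the probability that at least $k-1$ further indices lie in $S_P$ is at most $\binom{q-2}{k-1}(s/n)^{k-1}$.
This proves \eqref{eq:count}.
\end{proof}

\begin{lemma}\label{lem:witness}
For any family $\cP$ of $m$ cuts, there are numbers $\delta(T)$ with
\[
\EE_T\,\delta(T)^2\le C_q\Bigl(\frac{\sqrt D}{s}+\frac{m\,s^{\max\{k-1,0\}}}{n^{k+1}}\Bigr)
\]
such that $\dist(U_TBU_T^\top,\cK(\cP))\le\delta(T)$ for all $B\in\cF_k^*$ with $\|B\|_F=1$.
\end{lemma}

\begin{proof}
Put $\delta(T)=4q(\sqrt D/s)^{1/2}+(\sum_Pe_P(T)^2)^{1/2}$, where the sum is over the normalized cuts.
The bound on its mean square follows from \eqref{eq:count}.
By \eqref{eq:nocancel}, \eqref{eq:local} and the Cauchy--Schwarz inequality,
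\[
\dist(U_T^\top YU_T,\cF_k)\le\delta(T)\|Y\|_F
\]
for $Y$ in the normalized cone.
Applying this to $\Pi_VY\Pi_V$ gives the same inequality for every $Y$ in the original cone.
Hence $\langle U_TBU_T^\top,Y\rangle=\langle B,U_T^\top YU_T\rangle\ge-\delta(T)\|Y\|_F$ on $\cone\cP$.
Now apply \eqref{eq:dual} to $\cK(\cP)$.
\end{proof}

\section{Construction of Shared Cuts}\label{app:sample}

We use the following form of the sampling argument.
Let $v_1,\dots,v_m$ be independent copies of a random vector $v$, and let $\cE$ be a set with $\pi=\Pr(v\in\cE)>0$.
Put $Y=(m\pi)^{-1}\sum_t\mathbf 1\{v_t\in\cE\}\,v_tv_t^\top$.
Then $Y$ lies in the cone of the cuts $v_tv_t^\top$, and
\begin{equation}\label{eq:maurey}
\EE Y=\EE[vv^\top\mid\cE],\qquad \EE\|Y-\EE Y\|_F^2\le\frac{\EE[\|v\|^4\mid\cE]}{m\pi}.
\end{equation}
The same holds for an event $\cE$ determined by the random variables that generate $v$.

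Define the \emph{excess}
\[
\chi_\cP(T)=\dist(H_T,\cone\cP)^2-\|(H_T)_-\|_F^2 .
\]
It is nonnegative because $\cone\cP$ lies in the semi-definite cone.
For regular $T$, we have $6\phi_\cP(T)^2=3+\chi_\cP(T)+o(1)$.

\begin{lemma}\label{lem:sample}
Suppose that (G1) holds, that the $u_a$ are $1$-spread, and that $1\le s\le n$.
There is a random family $\cP$ of at most $m$ cuts such that every regular triple satisfies
\[
\EE\,\chi_\cP(T)\le C\Bigl(\frac{s^2}{D}+\frac{n^3}{sm}\Bigr)+o(1).
\]
\end{lemma}

\begin{proof}
A direct calculation gives
\begin{equation}\label{eq:c}
A_+=cc^\top,\qquad c=3^{-1/4}\Bigl(1,\ \frac{\sqrt3-1}2,\ -\frac{\sqrt3+1}2\Bigr)^\top .
\end{equation}
Let $\xi_1,\dots,\xi_n$ be independent.
Each takes each of the six values $\pm c_1,\pm c_2,\pm c_3$ with probability $s/(6n)$, and is zero otherwise.
Put $v=\sum_a\xi_au_a$, and let $\cP$ consist of $m$ independent copies of $vv^\top$.

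For $T=(i,j,l)$, let $\cE$ be the event $(\xi_i,\xi_j,\xi_l)=(c_1,c_2,c_3)$, so that $\pi=(s/(6n))^3$.
On $\cE$ we have $v=U_Tc+z$, where $z=\sum_{a\notin T}\xi_au_a$ has mean zero and is independent of $\cE$.
Its covariance $R$ satisfies $O\preceq R\preceq C(s/n)\Sigma$.
By (G1), $\|R\|_2\le Cs/D$ and $\|R\|_F\le Cs/\sqrt D$.
Expanding the fourth moment gives
\[
\EE\|z\|^4\le\sum_a\EE\xi_a^4\,\|u_a\|^4+3\Bigl(\sum_a\EE\xi_a^2\,\|u_a\|^2\Bigr)^2\le Cs^2 .
\]
By \eqref{eq:maurey}, $\EE Y=U_TA_+U_T^\top+R$ and $\EE\|Y-\EE Y\|_F^2\le Cn^3/(sm)$.
Since $U_TA_-U_T^\top$ has rank one and norm $\sqrt3+o(1)$,
\[
\|H_T-\EE Y\|_F^2=\|U_TA_-U_T^\top-R\|_F^2\le3+o(1)+Cs/D+Cs^2/D .
\]
Adding the variance bounds $\EE\|H_T-Y\|_F^2$.
Subtracting $\|(H_T)_-\|_F^2=3+o(1)$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:stair} (Staircase)}\label{app:stair}

\paragraph{The constants.}
The cone $\cF_0$ is $\{O\}$, the cone $\cF_1$ consists of the nonnegative diagonal matrices, and $\cF_3$ is the semi-definite cone.
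Hence $6\kappa_0^2=6$, $6\kappa_1^2=5$ and $6\kappa_3^2=3$.
The matrix
\[
B_0=\begin{pmatrix}81&-108&45\\-108&144&0\\45&0&25\end{pmatrix}
\]
lies in $\cF_2^*$, because its $2\times2$ principal submatrices are semi-definite.
It has $-\langle A,B_0\rangle=425$ and $\|B_0\|_F^2=55300$.
By \eqref{eq:dual}, $6\kappa_2^2>3.266$.
For $v=(0.5,0.35,0)^\top$ and $w=(0.6,0,-1.1)^\top$ we have $\|A-vv^\top-ww^\top\|_F^2<3.269$.
Thus $0.7377<\kappa_2<0.7382$.

\paragraph{The semi-definite rule.}
Lemma~\ref{lem:reduce}(i) with $B=-A_-/\sqrt3\succeq O$ gives $\rho_\SD\ge\kappa_3-o(1)$ for almost all triples.
Lemma~\ref{lem:reduce}(iii), applied to the family of all $(H_T)_+$, gives the reverse inequality.
Neither step restricts $\log n$.

\paragraph{Part (a).}
Put $s=\lceil\omega\sqrt D\rceil$, where $\omega\to\infty$ so slowly that $s\le n$, $s\log n\le d/100$ and $\omega m/m_{k+1}\to0$.
This is possible because $\log n=o(\sqrt d)$.
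By (G2), Lemma~\ref{lem:witness} applies with $q=3$ and gives $\EE_T\,\delta(T)^2=o(1)$.
So $\delta(T)=o(1)$ for almost all $T$.
By \eqref{eq:dual}, some $B\in\cF_k^*$ with $\|B\|_F=1$ has $-\langle A,B\rangle=\sqrt6\,\kappa_k$.
Lemma~\ref{lem:reduce}(i) proves the claim.

\paragraph{Part (b).}
By Lemma~\ref{lem:reduce}(iii), it suffices to find at most $m-1$ cuts with $\phi_\cP\le\kappa_k+o(1)$ for almost all triples.

Let $k\in\{1,2\}$.
Write the point of $\cF_k$ nearest to $A$ as a fixed finite sum of matrices $vv^\top$ with $k$-sparse $v$.
Use the cuts $(U_Tv)(U_Tv)^\top$ for all these $v$ and all $T$.
Each depends on at most $k$ indices of $T$, so there are $O(n^k)$ distinct cuts.
They give $\phi_\cP(T)\le\kappa_k+o(1)$ for every regular $T$.

Let $k=3$.
Apply Lemma~\ref{lem:sample} with $m-1$ cuts and $s=\sqrt D/\omega$, where $\omega\to\infty$ so slowly that $s\ge1$ and $\omega m_3/m\to0$.
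The expected excess is $o(1)$.
Some realization therefore has average excess $o(1)$ over the regular triples, and Markov's inequality finishes the proof.
\qed

\section{Proof of Theorem~\ref{thm:match} (Number of Cuts)}\label{app:match}

\subsection{Upper Bounds}

Suppose that $\log n\le c_0\sqrt{d/\eta}$.
The vectors are $1$-spread by (G2).
Apply Lemma~\ref{lem:sample} with
\[
s=c_1\sqrt{\eta D},\qquad m=\Bigl\lceil\frac{n^3}{c_1^2\sqrt{\eta^3D}}\Bigr\rceil .
\]
If the absolute constant $c_1>0$ is small enough, the expected excess is at most $\eta/2$.
Some realization then has excess at most $2\eta$ on at least three quarters of the regular triplets.
On these, $\phi_\cP\le(1+\eta/3)\kappa_3+o(1)$.
Lemma~\ref{lem:reduce}(iii) and $\rho_\SD=\kappa_3+o(1)$ give $m^\star(\eta)\le m+1$.

For any $n$, apply Theorem~\ref{thm:curve}(b), proved independently below, with $\beta=1/(2\sqrt\eta)$.
Since $\kappa(\beta)^2<(1+\eta)\kappa_3^2$, we get $\log m^\star(\eta)\le(\frac12+o(1))\sqrt{d/\eta}$.

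\subsection{Lower Bounds}

Call a triple \emph{served} if it is regular and $\dist(H_T,\cone\cP)\le(1+2\eta)\sqrt3$.
If $\cP$ meets the definition of $m^\star(\eta)$, then at least a fraction $\theta/3$ of all triples are served.
This follows from Lemma~\ref{lem:reduce}(ii) and $\rho_\SD=\kappa_3+o(1)$.

Put $\epsilon=4\sqrt\eta$ and $s=\lceil C_1\epsilon\sqrt D\rceil$, with an absolute constant $C_1$ chosen below.
We show that, if the vectors are $s$-spread, any $m$ cuts satisfy
\begin{equation}\label{eq:served}
\Pr\nolimits_T(T\text{ is served})\le\frac{Cm\,\epsilon^3\sqrt D}{n^3}.
\end{equation}
Normalization keeps served triples served.
So we may use the notation of Appendix~\ref{app:local} with $q=3$ and $k=2$.

\paragraph{Step 1: a served triple needs cuts that involve all three indices.}
Let $T$ be served, and let $Y=\sum_P\mu_PP$ be the point of $\cone\cP$ nearest to $H_T$.
Since $\langle(H_T)_-,Y\rangle\le0$,
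\[
\|Y-(H_T)_+\|_F^2\le\|H_T-Y\|_F^2-\|(H_T)_-\|_F^2\le12\eta+12\eta^2+o(1).
\]
For small $\eta_0$ and large $n,d$, it follows from \eqref{eq:regular} that
\begin{equation}\label{eq:close}
\|Y-U_TA_+U_T^\top\|_F\le\epsilon .
\end{equation}
Both matrices are supported on $V$, and hence
\[
\|Y\|_F\le2,\qquad \tr Y\le2+\epsilon\sqrt D\le2\epsilon\sqrt D,\qquad \|U_T^\top YU_T-A_+\|_F\le2\epsilon .
\]
By \eqref{eq:c}, $A_+$ has rank one and no zero entry.
Every semi-definite summand of $A_+$ is a multiple of it, so $\delta_0=\dist(A_+,\cF_2)$ is a positive absolute constant.
Choose $\eta_0$ so that $2\epsilon\le\delta_0/4$, and choose $C_1$ so that $24/\sqrt{C_1}\le\delta_0/4$.
Then \eqref{eq:local} gives
\begin{equation}\label{eq:need}
\sum_P\mu_Pe_P(T)\ge\delta_0/2 .
\end{equation}
Only cuts with $T\subseteq S_P$ contribute to this sum.

\paragraph{Step 2: cuts that lie mostly outside the triple have small weights.}
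Define the \emph{core} $J_P=\{a\in S_P\mid p_{aa}>1/10\}$.
By \eqref{eq:heavy}, $|J_P|\le400$.
Let $E$ be the projector onto the column space of $U_T$.
Regularity gives $E\preceq(1+o(1))U_TU_T^\top$.
If $T\subseteq S_P\setminus J_P$, then $\tr(PE)\le0.3+o(1)\le3/8$.
As $\|P\|_F=1$ implies $P^2\preceq P$, such a cut has
\[
\|(I-E)P(I-E)\|_F^2\ge1-2\|PE\|_F^2\ge1-2\tr(PE)\ge\tfrac14 .
\]
On the other hand, \eqref{eq:close} gives $\|(I-E)Y(I-E)\|_F\le\epsilon$.
The matrices $(I-E)P(I-E)$ have nonnegative inner products.
So the sum of $\mu_P^2$ over the cuts with $T\subseteq S_P\setminus J_P$ is at most $4\epsilon^2$.
The sum of $\mu_P^2$ over all cuts is at most $4$ by \eqref{eq:nocancel}.
Split \eqref{eq:need} according to whether $T$ meets $J_P$, and apply the Cauchy--Schwarz inequality to each part.
This gives
\begin{equation}\label{eq:split}
\frac{\delta_0^2}4\le8\epsilon^2\sum_Pe_P(T)^2+8\sum_Pe_P(T)^2\,\mathbf 1\{T\cap J_P\ne\emptyset\}.
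\end{equation}

\paragraph{Step 3: cores contribute little.}
Every semi-definite $3\times3$ matrix $W$ satisfies $\dist(W,\cF_2)\le2|W_{23}|$.
To see this, add $|W_{23}|\,vv^\top$ with $v=(0,1,\pm1)^\top$, choosing the sign that cancels the $(2,3)$ entry.
This moves $W$ by $2|W_{23}|$ and gives a matrix $W'\succeq O$ whose second column $w$ is supported on $\{1,2\}$.
If $W'_{22}=0$, then $W'$ is supported on $\{1,3\}$.
Otherwise $W'-ww^\top/W'_{22}$ is semi-definite and supported on $\{1,3\}$.
In both cases $W'\in\cF_2$.

By symmetry the bound holds for each off-diagonal entry.
So if one index of $T$ is in $J_P$ and the other two are $a$ and $b$, then $e_P(T)\le2|p_{ab}|$.
Therefore
\[
\sum_Te_P(T)^2\,\mathbf 1\{T\cap J_P\ne\emptyset\}\le3|J_P|\cdot4\sum_{a,b}p_{ab}^2\le C .
\]
Together with \eqref{eq:count}, this shows that the right side of \eqref{eq:split} has average at most $Cm(\epsilon^2s+1)/n^3$ over all triples.
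Since $\epsilon^3\sqrt D\to\infty$, Markov's inequality proves \eqref{eq:served}.

\paragraph{Step 4: the two ranges of $n$.}
Choose $c_0=1/(800C_1)$.
If $\log n\le c_0\sqrt{d/\eta}$, then $s\log n\le8C_1c_0d=d/100$.
So (G2) applies, and \eqref{eq:served} gives $m\ge\theta n^3/(C\sqrt{\eta^3D})$.

Otherwise put $n_0=\lfloor\exp(c_0\sqrt{d/\eta})\rfloor$, so that $d\le n_0\le n$ for large $d$.
By (G2), each fixed set of $n_0$ vectors is $s$-spread with probability $1-o(1)$.
By Markov's inequality, with probability tending to one, all but a fraction $o(1)$ of these sets are $s$-spread.
This event does not depend on $\cP$.
A uniform triple from a uniform $n_0$-subset is a uniform triple.
Hence some $s$-spread subset has at least a fraction $\theta/4$ of its triples served.
Applying \eqref{eq:served} to this subset gives
\[
m\ge\frac{\theta n_0^3}{C\sqrt{\eta^3d}}\ge\exp\bigl(c_0\sqrt{d/\eta}\bigr)
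\]
for large $d$.
\qed

\section{Proof of Theorem~\ref{thm:curve} (Large Sample Curve)}\label{app:curve}

For a regular triple $T$, let $w$ be a unit eigenvector for the positive eigenvalue $\lambda_+=\sqrt3+o(1)$ of $H_T$.
Both parts use the identity
\begin{equation}\label{eq:min}
\min_{y\ge0}\Bigl\{3+(\sqrt3-y)^2+\frac{y^2}{4b^2}\Bigr\}=6\kappa(b)^2\qquad(b>0).
\end{equation}
We prove the bounds with $\kappa(b)$ in place of $\kappa(\beta)$, for fixed $b$ arbitrarily close to $\beta$.
Letting $b\to\beta$ slowly then gives the theorem.

\paragraph{Part (a).}
Fix $b$ with $\beta<b<\liminf\,(\log n)/\sqrt d$, and fix $\tau<1/2$ with $2\tau b>\beta$.
Put $L=2b\sqrt d$.
Scale the nonzero cuts so that $\tr P=1$, and define $f_P(x)=\exp(\tau\min\{x^\top Px,L\})$.
For a standard Gaussian vector $g$, the variable $g^\top Pg$ is a convex combination of $\chi_1^2$ variables.
So $\EE f_P(g)\le(1-2\tau)^{-1/2}$.

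We need a bound that is uniform in $P$.
Consider a class of sets of VC dimension at most $h$, where $h\ge1$.
The relative deviation inequality of Vapnik and Chervonenkis \cite[Section~5.1]{boucheron} implies that, with probability at least $1-1/n$, every set in the class has empirical measure at most twice its probability plus $Ch(\log n)/n$.
The sets $\{x\mid x^\top Px>t\}$ form such a class with $h=d^2+1$.
Integrating over the level sets of $f_P$ gives, simultaneously for all $P$,
\[
\frac1n\sum_af_P(g_a)\le2(1-2\tau)^{-1/2}+Ce^{\tau L}\,\frac{d^2\log n}{n}=O(1).
\]
If $\sum_{a\in T}g_a^\top Pg_a\ge L$, then $\prod_{a\in T}f_P(g_a)\ge e^{\tau L}$.
For each $P$, this happens for a fraction $O(e^{-\tau L})=o(1/m)$ of the triples.
Hence, for almost all $T$, every $Y\in\cone\cP$ has $\tr(U_T^\top YU_T)\le(L/d)\tr Y$.
If $T$ is also regular, then
\[
y:=w^\top Yw\le(2b+o(1))\,\frac{\tr Y}{\sqrt d}.
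\]
Let $Y'=(I-ww^\top)Y(I-ww^\top)$.
Then $\|Y'\|_F\ge(\tr Y-y)/\sqrt d\ge y/(2b+o(1))$.
Since $\langle(H_T)_-,Y'\rangle\le0$,
\[
\|H_T-Y\|_F^2\ge(\lambda_+-y)^2+\|(H_T)_--Y'\|_F^2\ge(\lambda_+-y)^2+\|(H_T)_-\|_F^2+\|Y'\|_F^2 .
\]
By \eqref{eq:min}, $\phi_\cP(T)\ge\kappa(b)-o(1)$.
Lemma~\ref{lem:reduce}(ii) proves the claim.

\paragraph{Part (b).}
Fix $0<b<\beta$ and put $t=(2b\sqrt d)^{1/2}$.
Let $\cP$ consist of $m-1$ independent cuts $vv^\top$ with standard Gaussian $v$.
For a regular triple, apply \eqref{eq:maurey} with $\cE=\{t\le w^\top v\le t+1\}$.
Here $\pi=\exp(-(b+o(1))\sqrt d)$ and $\EE[\|v\|^4\mid\cE]=O(d^2)$, so $\EE\|Y-\EE Y\|_F^2=o(1)$.
Moreover,
\[
\EE Y=\sigma ww^\top+(I-ww^\top),\qquad \sigma=(2b+o(1))\sqrt d .
\]
For the minimizer $y$ of \eqref{eq:min},
\[
\Bigl\|H_T-\frac y\sigma\,\EE Y\Bigr\|_F^2=3+(\sqrt3-y)^2+\frac{y^2}{4b^2}+o(1)=6\kappa(b)^2+o(1).
\]
By averaging over triples, some realization has $Y=\EE Y+o(1)$ for almost all of them.
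For these triples $\phi_\cP\le\kappa(b)+o(1)$, and Lemma~\ref{lem:reduce}(iii) proves the claim.
\qed

\section{Proof of Theorem~\ref{thm:minors} (Principal Submatrices)}\label{app:minors}

\paragraph{Lower bound.}
Choose $\delta>0$ with $k^{-3/2}-\delta>\epsilon(1+\delta)$.
Apply Lemma~\ref{lem:witness} to the standard basis, with $n=D=d$, tuples of length $k$, the cone $\cF_{k-1}$, and $s=\lceil K\sqrt d\rceil$.
It gives
\[
\EE_T\,\delta(T)^2\le C_k\Bigl(\frac1K+\frac{(2K)^{k-2}m}{d^{k/2+1}}\Bigr).
\]
Take $K$ large.
If $m/d^{k/2+1}$ is below a sufficiently small constant, then some $T$ has $\delta(T)\le\delta$.

Let $B$ be the $k\times k$ matrix $(k-1)I-\mathbf 1\mathbf 1^\top$ divided by its Frobenius norm $\sqrt{(k-1)^3+1}$.
Its principal submatrices of order $k-1$ are semi-definite, so $B\in\cF_{k-1}^*$.
Its smallest eigenvalue is at most $-k^{-3/2}$.
Some $X\in\cK(\cP)$ lies within $\delta$ of $U_TBU_T^\top$.
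This $X$ has $\|X\|_F\le1+\delta$, and its submatrix on $T$ has an eigenvalue at most $-k^{-3/2}+\delta<-\epsilon\|X\|_F$.
So $\cP$ does not have the required property.

\paragraph{Upper bound.}
Let $d$ be large.
Choose a prime $h\ge\sqrt d$ and a prime $p\ge\max\{2kh,4\sqrt d/\epsilon\}$, both of size $O(\sqrt d)$.
Identify $[d]$ with a subset of the plane $\FF_h^2$, and fix $\binom k2+1$ directions in this plane.
Each direction partitions the plane into $h$ parallel lines.
Two points share a line in only one direction.
So any $k$ indices lie on distinct lines in at least one of the fixed directions.
Also fix a finite $\epsilon/4$-net of the unit sphere of $\RR^k$.

For each fixed direction and each vector $c$ of the net, we define $p^{k+2}$ cuts.
Give the lines $\Lambda$ of that direction distinct labels $t_\Lambda\in\FF_p$.
For each line define a map $\psi_\Lambda:\FF_p\to\RR^d$ as follows.
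Assign distinct field elements to the at most $2kh$ symbols $(a,i,\pm)$ with $a\in\Lambda\cap[d]$ and $i\in[k]$.
Send the element assigned to $(a,i,\pm)$ to $\pm c_ie_a$, and send the remaining elements to zero.
On a uniform argument, $\psi_\Lambda$ has mean zero and second moment $\frac2p\sum_{a\in\Lambda\cap[d]}e_ae_a^\top$.
For every polynomial $f$ over $\FF_p$ of degree at most $k+1$, include the cut
\[
v_fv_f^\top,\qquad v_f=\sum_\Lambda\psi_\Lambda(f(t_\Lambda)).
\]
In total there are $O(p^{k+2})=O(d^{k/2+1})$ cuts.

Let $a_1,\dots,a_k$ be distinct indices, let $c$ be in the net, and put $w=\sum_ic_ie_{a_i}$.
Use a direction in which the $a_i$ lie on distinct lines.
Choose $f$ uniformly, subject to taking the element assigned to $(a_i,i,+)$ at the label of the line through $a_i$, for each $i$.
Any $k+2$ values of an unconditioned polynomial are independent and uniform.
So the values of $f$ at the other labels are uniform and pairwise independent.
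Hence
\[
\EE\,v_fv_f^\top=ww^\top+R,
\]
where $R$ is diagonal with entries $0$ or $2/p$.
In particular $\|R\|_F\le2\sqrt d/p\le\epsilon/2$.
The left side lies in $\cone\cP$.
So every $X\in\cK(\cP)$ satisfies $w^\top Xw\ge-\frac\epsilon2\|X\|_F$.
Passing from the net to an arbitrary unit vector supported on $a_1,\dots,a_k$ changes the quadratic form by at most $\frac\epsilon2\|X\|_F$.
This proves the required eigenvalue bound.
\qed

\end{document}
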